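\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\eps}{\varepsilon}

\title{Completing the moments of a graph at a geometric rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Henrion and Lasserre proved that a hierarchy of semidefinite programs recovers, in the limit, the moments of the graph of a bounded function from linear measurements. Their theorem gives no rate. We bound the error of their trace hierarchy for every function and every reference measure. We show that at order $r$ it is exactly of size $1/r$ for functions of bounded variation with a jump interior to the prescribed range. We then keep the constraints and change the objective. The new hierarchy still converges in all cases, and it converges \emph{geometrically} whenever the reference measure is subanalytic and the function is constructible. This class contains all bounded semialgebraic and subanalytic functions in every dimension. It allows jumps, cusps, branch points and logarithmic singularities, about which the method is told nothing. No method is faster than geometric, even for analytic functions. On the same class, the function itself can be recovered with $L^1$ error $O(\exp(-r^\kappa))$ for some $\kappa>0$.
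\end{abstract}

\maketitle

\section{Inverse problem: from linear measurements to all moments}

Many signals are observed only through their integrals against polynomials, while the quantities of interest depend nonlinearly on the signal. Let $\lambda$ be a known probability measure on a compact set $X\subset\R^n$, and let $f:X\to[0,\gamma]$ be unknown. The moments of the graph of $f$ are
\begin{equation}\label{moments}
\mu_d=\int_X x^{d_x}f(x)^{d_y}\,d\lambda(x),\qquad d=(d_x,d_y)\in\N^n\times\N .
\end{equation}
Those with $d_y=1$ are linear measurements. The others are needed, for instance, by the Christoffel--Darboux method of \cite{MPWHL}, which is designed for discontinuous functions.

Henrion and Lasserre \cite[Theorems 4.1 and 4.2]{HL} obtain the missing moments as limits of solutions of semidefinite programs. The program of order $r$ uses the linear measurements of degree less than $2r$. Their proof is by compactness and does not say how large $r$ must be. The closest quantitative results that we know are of three kinds.
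\begin{itemize}
\item For generalized moment problems, polynomial rates of the moment-SOS hierarchy are proved in \cite{STL,GM}, under Slater or dual attainment conditions.
\item Some families with finitely many parameters are recovered exactly: univariate piecewise D-finite functions \cite{B09}, exponentials of polynomials on algebraic domains \cite{LP}, and certain piecewise constant images \cite{OJ}.
\item Piecewise smooth functions of one or two variables are recovered from Fourier data at a high algebraic order, by locating their jumps \cite{B15,LYB}.
\end{itemize}
The last two approaches rely on a model of the singularities. Ours uses no such model and locates nothing. It has three ingredients.

\subsection*{Smoothing}
We average $f$ against a \emph{rational} kernel with bandwidth parameter $u$, and call $V_d(u)$ the moment \eqref{moments} of the averaged function. The kernel is analytic, so for fixed $u$ the data of order $r$ give $V_d(u)$ up to a geometrically small error. The desired value is $V_d(0^+)$.

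\subsection*{Tameness}
The kernel is also semialgebraic. By the integration theorems of Comte, Lion and Rolin \cite{CLR} and of Cluckers and Miller \cite{CM}, $V_d$ then has a \emph{convergent} expansion in fractional powers of $u$ and powers of $\log u$, for a very large class of $f$ and $\lambda$.

\subsection*{Extrapolation}
We keep the bandwidth in a fixed interval, and apply Richardson extrapolation of order proportional to $r$ with a ratio tending to one. Cancelling a fixed number of bias terms by combining bandwidths is a known device in statistics \cite{SS,MSH}. Convergence of the expansion is what lets the order grow with $r$. The unknown form of the expansion is handled by Lepski's selection principle \cite{Lep}.

\subsection*{Contribution}
I. We give an error bound for the trace hierarchy of \cite{HL} in its full generality. We also show that a jump limits it to the rate $1/r$, and that reweighting the objective does not help (Theorem \ref{th-old}).

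II. Our main result is a hierarchy with the same feasible sets and a recentred $\ell_1$ objective. It converges under the hypotheses of \cite{HL}, and geometrically for every constructible $f$ and subanalytic $\lambda$ (Theorems \ref{th-finite} and \ref{th-all}). For a step function, the order needed for accuracy $\eps$ drops from $\Theta(1/\eps)$ to $O(\log(1/\eps))$. Geometric convergence is best possible (Theorem \ref{th-optimal}).

III. On the same class, the function itself is recovered faster than any power of $1/r$ (Theorem \ref{th-graph}).

\section{Problem statement}

We use the setting of \cite{HL}. The set $X=\{x:g_1(x)\ge0,\dots,g_m(x)\ge0\}\subseteq[0,1]^n$ is basic semialgebraic, $Y=[0,\gamma]$, and $f:X\to Y$ is Borel. The measure $\mu=\delta_{f(x)}(dy)\lambda(dx)$ has the moments \eqref{moments}. Put $g_0=1$, $g_{m+1}=n-\|x\|^2$ and $g_{m+2}=y(\gamma-y)$. The \emph{data of order $r$} are the $\mu_d$ with $d_y\le1$ and $|d|\le2r$.

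We identify a vector $\phi=(\phi_d)_{|d|\le2r}$ with a linear form on polynomials of degree at most $2r$. Let $\F_r$ be the set of $\phi$ that agree with the data of order $r$ and satisfy
\[
\phi(g_jP^2)\ge0\quad\text{whenever }\deg(g_jP^2)\le2r,\qquad j=0,\dots,m+2 .
\]
These inequalities say that the moment matrix $\M_r(\phi)$ and the localizing matrices are positive semidefinite. The set $\F_r$ is compact and contains the moment vector of $\mu$. Throughout, $s\ge1$ is a fixed integer and $r\ge\max(8,s,\max_j\lceil\deg g_j/2\rceil)$.

\begin{problem}{\bf Fast moment completion.}
Given $\lambda$ and the data of order $r$, find $\phi^r\in\F_r$ such that
\[
\mathrm{err}_s(\phi^r):=\max_{|d|\le2s}|\phi^r_d-\mu_d|
\]
tends to zero as fast as possible.
\end{problem}

\subsection*{Further notations}
The letters $C,c,\kappa$ denote positive constants that may depend on $f,\lambda,\gamma,n,s,d$, but never on $r$. The $\nu$-dimensional Hausdorff measure is $\mathcal H^\nu$.

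\emph{Subanalytic} means globally subanalytic, that is, definable from polynomials and from restrictions to compact cubes of functions analytic near those cubes; see \cite{DM}. A function is \emph{constructible} if it is a polynomial in subanalytic functions and in logarithms of positive subanalytic functions. We call $\lambda$ a \emph{subanalytic measure} if $\lambda=\rho\,\mathcal H^\nu|_S$, where $S\subseteq X$ is a subanalytic set of dimension $\nu$ and $\rho\ge0$ is a subanalytic function. The density $\rho$ may vanish or be unbounded. We use three known facts.

\smallskip
(T1) \emph{Integration} \cite{CLR}, \cite[Theorem 1.3]{CM}. If $F(z,x)$ is constructible, and Lebesgue integrable in $x$ for every $z$ in a subanalytic set, then $z\mapsto\int F(z,x)\,dx$ is constructible. The same holds for integration against a subanalytic measure. Indeed, up to a null set, $S$ is a finite disjoint union of $C^1$ graphs with subanalytic area elements.

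\smallskip
(T2) \emph{Expansion.} Let $V$ be constructible on $(0,1]$ with a finite limit at $0$. There are an integer $p\ge1$ and $u_0\in(0,1]$ such that, for $0<u\le u_0$,
\begin{equation}\label{expansion}
V(u)=V(0^+)+\sum_{i\ge1}\sum_{l=0}^{p-1}c_{il}\,u^{i/p}(\log u)^l,
\qquad \sum_{i,l}|c_{il}|\,u_0^{i/p}<\infty .
\end{equation}
In particular $V(u)-V(0^+)=O(u^\kappa)$. This follows from Puiseux's theorem, by which a nonzero subanalytic germ is $u^{i/p}B(u^{1/p})$ with $i\in\mathbb Z$, $B$ analytic and $B(0)\ne0$. The finite limit excludes nonconstant terms with $i\le0$.

\smallskip
(T3) \emph{Preparation} \cite{LR}, in the form of \cite[Theorem 2.4]{CM}. Let finitely many subanalytic functions on $X\times(0,\infty)$ be given. This set has a finite subanalytic partition in which each piece is a graph over a subset of $X$ or has open intervals as fibres. On a piece of the second kind, each of the functions equals
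\[
a(x)\,|u-\theta(x)|^{\alpha}\,U(\varphi(x,u)),\qquad
\varphi_i(x,u)=a_i(x)\,|u-\theta(x)|^{\alpha_i}.
\]
Here $a,a_i,\theta$ are subanalytic, the exponents are rational, $\varphi$ is bounded, and $U$ is analytic and nonzero near the closure of the image of $\varphi$. The centre $\theta$ depends only on the piece, and either $\theta\equiv0$ or $\theta(x)/2\le u\le2\theta(x)$ on the piece.

\subsection*{A preliminary result}
We first determine the speed of the original method. Say that $f$ has an \emph{interior jump} at an interior point $\bar x$ of $X$ if, from the two sides of a $C^1$ hypersurface through $\bar x$, it has limits $f^-$ and $f^+$ at $\bar x$ with $0<f^-<f^+<\gamma$.

\begin{theorem}\label{th-old}
Let $\phi^r$ minimize $\operatorname{trace}\M_s(\phi)$ over $\F_r$, as in \cite[Theorem 4.1]{HL}.

{\rm(i)} For all $\lambda$ and $f$, with $C$ depending only on $n,s,\gamma$,
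\[
\mathrm{err}_s(\phi^r)\le C\inf_{p\in\R[x],\ \deg p\le r/s}\ \int_X\big(|f-p|^2+|f-p|^{2s}\big)\,d\lambda .
\]

{\rm(ii)} If $\lambda$ has a bounded Lebesgue density and $f1_X$ has bounded variation on $\R^n$, then $\mathrm{err}_s(\phi^r)\le C/r$.

{\rm(iii)} Suppose that $f$ has an interior jump at $\bar x$, and that $\lambda$ has a Lebesgue density bounded away from zero near $\bar x$. Then $\mathrm{err}_s(\phi^r)\ge c/r$. More generally, for any weights $\theta_d\ge0$ with $\theta_{0,2}>0$ and $\sum_d\theta_d\gamma^{d_y}<\infty$, there is $c>0$ such that
\begin{equation}\label{gap}
\sum_{|d|\le2r}\theta_d\,\mu_d-\min_{\phi\in\F_r}\sum_{|d|\le2r}\theta_d\,\phi_d\ \ge\ \frac cr .
\end{equation}
\end{theorem}

The proof is in Section \ref{proofs}. Inequality \eqref{gap} concerns the weighted hierarchy of \cite[Theorem 4.2]{HL}. It is witnessed by a true measure with marginal $\lambda$. Hence neither stronger positivity conditions nor complete knowledge of $\lambda$ would remove it, and the objective has to change.

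\section{A one-parameter family of smoothed graphs}\label{sec-family}

For $x,x'\in X$ put $t=\|x-x'\|^2/n\in[0,1]$. For $u>0$ and $M=\lceil r/n\rceil$ define
\[
k_u(x,x')=\Big(\frac u{u+t}\Big)^n,\qquad
k^r_u(x,x')=\Bigg(\frac u{1+u}\sum_{j=0}^{M-1}\Big(\frac{1-t}{1+u}\Big)^j\Bigg)^n .
\]
Integrating in $x'$, set
\[
Z(x,u)=\int k_u\,d\lambda,\qquad W(x,u)=\int k_uf\,d\lambda,\qquad W^r(x,u)=\int k^r_uf\,d\lambda .
\]
The kernel $k^r_u$ is a polynomial in $x'$ of degree at most $2n(M-1)\le2r-2$. So $W^r$ is a linear combination of the data of order $r$.

The natural average is $W/Z$, but a quotient of constructible functions need not be constructible. We therefore allow other denominators. A \emph{normalizer} is a Borel function $N:X\times(0,1]\to(0,\infty)$ such that
\[
\sup Z/N<\infty,\qquad \lim_{u\to0}Z(x,u)/N(x,u)=1\quad\text{for $\lambda$-almost all }x .
\]
It does not involve $f$, and $N=Z$ is always a normalizer. For $0<u\le1$ define
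\[
V_d(u)=\int x^{d_x}\Big(\frac{W(x,u)}{N(x,u)}\Big)^{d_y}d\lambda,\qquad
V^r_d(u)=\int x^{d_x}\Big(\frac{W^r(x,u)}{N(x,u)}\Big)^{d_y}d\lambda .
\]

\begin{theorem}\label{th-family}
{\rm(i)} For $0<u\le1$,
\[
0\le W-W^r\le n(1+u)^{-M}W,\qquad |V_d(u)-V^r_d(u)|\le Ce^{-uM/2}.
\]

{\rm(ii)} As $u\to0$, $W/Z\to f$ almost everywhere and $V_d(u)\to\mu_d$.

{\rm(iii)} A subanalytic measure has a subanalytic normalizer. With such a normalizer, $W$ and $V_d$ are constructible whenever $f$ is.
\end{theorem}

\begin{proof}
(i) Summing the geometric series gives $k^r_u=k_u(1-\xi^M)^n$, where $\xi=(1-t)/(1+u)$ lies in $[0,(1+u)^{-1}]$. Both bounds follow, because $W/N\le\gamma Z/N$ is bounded and $1+u\ge e^{u/2}$.

(ii) This is the usual consistency argument for kernel regression; compare \cite{GKP}. By the Lebesgue--Besicovitch differentiation theorem, $\lambda$-almost every $x$ satisfies
\[
\int_{B(x,h)}|f-f(x)|\,d\lambda=o\big(\lambda(B(x,h))\big),\qquad h^n=O\big(\lambda(B(x,h))\big)
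\]
as $h\to0$. The restriction of $k_u(x,\cdot)$ to a ball $B(x,h)$ is a positive superposition of indicators of concentric balls of radius at most $h$. So for each $\delta>0$ there is $h>0$ with
\[
|W-f(x)Z|\le\delta Z+\gamma(nu/h^2)^n\quad\text{for all }u.
\]
Since $Z\ge2^{-n}\lambda(B(x,\sqrt u))\ge c(x)u^{n/2}$ for small $u$, we get $W/Z\to f(x)$. Dominated convergence gives $V_d(u)\to\mu_d$.

(iii) Let $S'$ be the set of points of $S$ near which $S$ is a $C^1$ manifold of dimension $\nu$ and $\rho$ is continuous and positive. It is subanalytic and has full $\lambda$-measure. For $x\in S'$, rescaling in a chart gives
\[
Z(x,u)\sim c_\nu\,\rho(x)u^{\nu/2},\qquad c_\nu=\int_{\R^\nu}(1+\|h\|^2/n)^{-n}\,dh,
\]
because the complement of the chart contributes $O(u^n)$. Let $\tau(x)>0$ be the supremum of the $h\le1$ such that $\rho\le2\rho(x)$ on $S\cap B(x,h)$. This is a subanalytic function on $S'$. Put
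\[
N(x,u)=c_\nu\,\rho(x)u^{\nu/2}+\big(nu/\tau(x)^2\big)^n\quad\text{for }x\in S',
\]
and $N=1$ elsewhere. Then $N$ is subanalytic and $Z/N\to1$ on $S'$.

The Cauchy--Crofton formula gives $\mathcal H^\nu(S\cap B(x,h))\le Ch^\nu$ uniformly in $x$ and $h$. So the open ball $B(x,\tau(x))$ contributes at most $C\rho(x)u^{\nu/2}$ to $Z$, and its complement at most $(nu/\tau(x)^2)^n$. Also $Z\le1$ everywhere. Thus $Z/N$ is bounded. The last assertion is (T1), applied twice.
\end{proof}

From now on a normalizer is fixed, and it is taken subanalytic when $\lambda$ is. For the uniform measure on a set $X$ with interior one can take $N=c_nu^{n/2}/\operatorname{vol}X$. Then $V^r_d(u)$ is the integral of an explicit polynomial.

\subsection{Extrapolation to zero bandwidth}
Let $q$ range over the factorials $2!,3!,\dots$, and set
\[
\eps_q=q^{-7q^2},\qquad K_q=\lfloor\eps_q^2M\rfloor .
\]
Call $q$ \emph{active} if $K_q\ge1$. Finitely many $q$ are active at each order, and every $q$ is active for large $r$. For active $q$ put $J=q^2K_q$ and $\vartheta=2^{-1/J}$, and define
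\begin{equation}\label{richardson}
A(\xi)=\prod_{i=1}^{qK_q}\Big(\frac{\xi-\vartheta^{i/q}}{1-\vartheta^{i/q}}\Big)^q=\sum_{j=0}^JA_j\xi^j,
\qquad z^{r,q}_d=\sum_{j=0}^JA_j\,V^r_d(\eps_q\vartheta^j).
\end{equation}
All the bandwidths in this formula lie in $[\eps_q/2,\eps_q]$.

The right $q$ depends on $f$, so we use the following \emph{selection rule}. Given a finite list of sets $I_0\neq\emptyset,I_1,I_2,\dots$, choose a point in the last nonempty set among $I_0$, $I_0\cap I_1$, $I_0\cap I_1\cap I_2,\dots$. The chosen point always lies in $I_0$. It lies in $I_j$ whenever $I_0,\dots,I_j$ have a common point.

Let $z^r_d$ be selected from the following closed intervals. The first has centre $V^r_d(r^{-1/2})$ and radius $1/\log r$. It is followed by the intervals with centre $z^{r,q}_d$ and radius $2^{1-K_q}$, for the active $q$ in decreasing order. The number $z^r_d$ depends on $f$ only through the data of order $r$.

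\section{Geometric recovery}

\subsection{Recovery of finitely many moments}
Consider the hierarchy
\begin{equation}\label{sdp}
\min_{\phi\in\F_r}\ \sum_{|d|\le2s}|\phi_d-z^r_d| .
\end{equation}
With one slack variable per term, this is a semidefinite program with the same matrix constraints as in \cite{HL}.

\begin{theorem}\label{th-finite}
Let $\phi^r$ be an optimal solution of \eqref{sdp}.

{\rm(i)} For all $\lambda$ and $f$, $\phi^r_d\to\mu_d$ for every $d\in\N^{n+1}$, including those with $|d|>2s$.

{\rm(ii)} If $\lambda$ is subanalytic and $f$ is constructible, there are $C,c>0$ such that, for all $r$,
\[
\mathrm{err}_s(\phi^r)\le Ce^{-cr}.
\]
\end{theorem}

In case (ii) the Christoffel--Darboux polynomial of \cite{MPWHL}, for any fixed degree and positive regularization parameter, is therefore also obtained with a geometrically small error.

\subsection{Recovery of all moments}
The centres in \eqref{sdp} do not depend on $s$, and every one of them converges geometrically.

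\begin{theorem}\label{th-all}
For all $\lambda$ and $f$, $z^r_d\to\mu_d$ for every $d\in\N^{n+1}$. If $\lambda$ is subanalytic and $f$ is constructible, then for every $d$ there are $C_d,c_d>0$ such that, for all $r$,
\[
|z^r_d-\mu_d|\le C_d\,e^{-c_dr}.
\]
\end{theorem}

\begin{remark}
For vector-valued $f$, read $d_y$ as a multi-index in the definition of $V_d$. The proof of Theorem \ref{th-all} is unchanged and gives the mixed moments of the components.
\end{remark}

\subsection{Optimality}
No method is faster than geometric, and the ratio has to depend on $f$.

\begin{theorem}\label{th-optimal}
Let $\lambda$ be Lebesgue measure on $X=[0,1]^n$, and for each $r$ let $a_r$ be any real function of the data of order $r$. For every $c>0$ there is $f:X\to Y$, analytic near $X$, such that $|a_r-\mu_{0,2}|\ge e^{-cr}$ for infinitely many $r$.
\end{theorem}

The three theorems are proved in Section \ref{proofs}.

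\section{Graph approximation by continuation in the bandwidth}

The same family recovers $f$ itself. The radius of convergence of the expansion of $W(x,\cdot)$ can tend to zero as $x$ approaches a singularity, so \eqref{richardson} no longer suffices. However, $W(x,\cdot)$ changes its behaviour at a bounded number of scales only, and it can be continued through them.

For $2\le T\le r^{1/8}$, call $w:[0,T]\to\R$ \emph{admissible} if there is a continuous $R:[0,T]\to[1,T]$ with
\begin{equation}\label{admissible}
\int_0^T\frac{d\sigma}{R(\sigma)}\le\frac{\log r}{16}
\end{equation}
such that $w$ extends holomorphically, with $|w|\le e^{T^2}$, to the union of the discs $\{\zeta\in\mathbb C:|\zeta-\sigma|<R(\sigma)\}$. Put $\delta_r=n\gamma(3/4)^M$. Let $f_{r,T}(x)$ be the projection onto $Y$ of
\[
\frac1{Z(x,e^{-T})}\,\sup\Big\{w(T):\ w\text{ admissible},\ \max_{0\le\sigma\le1}|w(\sigma)-W^r(x,e^{-\sigma})|<\delta_r\Big\},
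\]
with $\sup\emptyset=-\infty$. The supremum is lower semicontinuous in $x$, so $f_{r,T}$ is Borel.

Let $f_r$ be given by the selection rule, applied to closed balls of $L^1(\lambda)$. The first has centre $(W^r/Z)(\cdot,r^{-1/2})$ and radius $1/\log r$. The others have centre $f_{r,T}$ and radius $e^{-\sqrt T}$, where $T=r^{1/j}$ and $j$ runs in decreasing order over the integers $j\ge8$ with $r^{1/j}\ge\log r$. Again only the data of order $r$ are used.

\begin{theorem}\label{th-graph}
For all $\lambda$ and $f$, $f_r\to f$ in $L^1(\lambda)$. If $\lambda$ is subanalytic and $f$ is constructible, there are $C,\kappa>0$ such that, for all $r$,
\[
\|f_r-f\|_{L^1(\lambda)}\le C\exp(-r^\kappa).
\]
\end{theorem}

This theorem is about the information contained in the data. We do not claim that $f_r$ can be computed efficiently.

\section{Examples}

\subsection{A step function}
One of the test cases of \cite{HL} is the function equal to $0.1$ on $[0,\frac12)$ and $0.9$ on $[\frac12,1]$, with Lebesgue measure. Take $\gamma=1$. By Theorem \ref{th-old}, the error of the trace hierarchy lies between $c/r$ and $C/r$, for every $s$. The error of \eqref{sdp} is at most $Ce^{-cr}$.

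\subsection{The L-moment problem with unknown support}
Here $f=h1_{\mathbf K}$, with $h$ and $\mathbf K$ both unknown \cite[Section 5]{HL}. Our rates hold for any subanalytic $\mathbf K$ and any constructible $h$ with values in $Y$. The density need not extend smoothly to the boundary of its support. For instance, $f$ may be an arbitrary positive analytic multiple of
\[
\sqrt{\max(x_1^3-x_2^2,0)}\qquad\text{or}\qquad \frac{x_1x_2}{x_1^2+x_2^2},
\]
in unknown analytic coordinates.

\subsection{Density estimation}
Logarithms occur in the simplest models. If $\xi_1,\xi_2,\xi_3$ are independent and uniform on $[0,1]$, the density of $\xi_1\xi_2+\xi_3$ equals $x-x\log x$ on $(0,1]$. By (T1), marginals and convolutions of bounded constructible densities with compact support are again constructible. After rescaling, they are all covered.

\subsection{Other reference measures}
Chebyshev weights, Jacobi weights with rational exponents, and surface measures on spheres or on compact singular algebraic sets are all subanalytic measures.

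\section{Proofs}\label{proofs}

\subsection*{Proof of Theorem \ref{th-old}}
(i) The argument refines Jensen's inequality for SOS-convex polynomials \cite{L09}. Bounds through best polynomial approximation are familiar for maximum entropy estimates \cite{BL}.

For a polynomial $P(x,y)$ define the polynomial $H_P$ by
\[
P(x,y)=P(x,v)+\partial_yP(x,v)\,(y-v)+(y-v)^2H_P(x,y,v).
\]
Let $\Theta=\sum_{|d|\le s}x^{2d_x}y^{2d_y}$, so that $\operatorname{trace}\M_s(\phi)=\phi(\Theta)$. For $j\ge1$,
\[
H_{y^{2j}}=2j(2j-1)\int_0^1(1-t)\big(v+t(y-v)\big)^{2j-2}dt
\]
is a positive definite binary form (a positive constant if $j=1$). Nonnegative binary forms are sums of squares (SOS). So $H_{y^{2j}}-\eps\sum_{i+l=j-1}y^{2i}v^{2l}$ is SOS for small $\eps>0$. Hence $H_\Theta-\eps\sum b^2$ is SOS, where $b$ runs over all monomials in $(x,y,v)$ of degree at most $s-1$. Every monomial of degree at most $2s-2$ is a product of two such $b$. So there is $C_0=C_0(n,s)$ such that $C_0H_\Theta\pm H_P$ is SOS for every monomial $P$ of degree at most $2s$.

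Let $\deg p\le r/s$ and $B_P=(y-p(x))^2H_P(x,y,p(x))$. The polynomials $B_\Theta$ and $C_0B_\Theta\pm B_P$ are SOS of degree at most $2r$. The polynomial $P-B_P$ is affine in $y$ and has degree at most $2r$, so $\phi^r$ and $\mu$ agree on it. The same holds for $\Theta-B_\Theta$. Thus $\phi^r(\Theta)\le\mu(\Theta)$ gives $\phi^r(B_\Theta)\le\mu(B_\Theta)$, and
\[
|\phi^r(P)-\mu(P)|=|\phi^r(B_P)-\mu(B_P)|\le2C_0\,\mu(B_\Theta).
\]
Finally $H_\Theta(x,f,p)\le C(1+|f-p|^{2s-2})$ on $X$.

(ii) Let $j$ be the largest odd integer with $4n(j-1)\le r/s$, and let $T_j$ be the Chebyshev polynomial. Let $G(h)$ be the multiple of $\prod_i(T_j(h_i)/h_i)^4$ with integral $1$ on $[-1,1]^n$. This Jackson kernel satisfies $\int_{[-1,1]^n}\|h\|G(h)\,dh\le C/j$. The polynomial $p(x)=\int_XG(x-x')f(x')\,dx'$ has degree at most $r/s$ and maps $[0,1]^n$ into $Y$. Translating $f1_X$ by $h$ changes it by at most $C\|h\|$ in $L^1(\R^n)$. So $\int|f-p|\,d\lambda\le C/r$, and (i) applies.

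(iii) The trace is a special case of the weighted objective, so it suffices to prove \eqref{gap}. We construct a perturbation that the data do not see. Define an odd function $\chi$ on $[-1,1]$ by
\[
\chi(\sin\beta)=\sin(4r\beta)\Big(\frac{\sin r\beta}{r\sin\beta}\Big)^2
=\sum_{|j|<r}\frac{r-|j|}{r^2}\sin\big((4r+2j)\beta\big),\qquad|\beta|\le\frac\pi2 .
\]
The first expression gives $|\chi|\le1$ and $\int|\chi|\le\pi/r$. The second is a convex combination of functions $\sin2l\beta$ with $r<l<3r$. Since $\int_0^{\pi/2}\sin2l\beta\cos\beta\,d\beta=2l/(4l^2-1)$, we have $\int_0^1\chi\ge1/(6r)$. Moreover $\chi$ is orthogonal to every polynomial $p$ of degree at most $2r$. For even $p$ this holds by parity. For odd $p$, it holds because $p(\sin\beta)\cos\beta$ is a $\pi$-periodic trigonometric polynomial of degree at most $2r$.

After permuting coordinates, write $x=(\hat x,x_n)$ and the hypersurface near $\bar x$ as $x_n=\eta(\hat x)$. For small $\ell>0$, let $O$ be the neighbourhood of $\bar x$ in which $\hat x$ is within $\ell$ of its value at $\bar x$ and $|x_n-\eta(\hat x)|<\ell$. Its two halves $O^\pm$, labelled by the limits $f^\pm$, have the same volume $v$. Let
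\[
\psi(x)=\pm\chi\big((x_n-\eta(\hat x))/\ell\big)\,1_O(x),
\]
with the sign chosen so that $\int_{O^+}\psi=-\int_{O^-}\psi\ge v/(6r)$. Then $\int|\psi|\le\pi v/r$. Integrating first in $x_n$ shows that $\psi$ is Lebesgue orthogonal to all polynomials of degree at most $2r$.

Put $\Theta_r=\sum_{|d|\le2r}\theta_dx^{d_x}y^{d_y}$, and fix $\delta>0$ with $f^\pm\in[3\delta,\gamma-3\delta]$. On $[0,1]^n\times[0,\gamma-\delta]$ the functions $\partial_y\Theta_r$ converge uniformly, so they are equicontinuous. There, $2\theta_{0,2}\le\partial_y^2\Theta_r\le C$. Hence
\[
\partial_y\Theta_r(\bar x,f^+)-\partial_y\Theta_r(\bar x,f^-)\ge\Delta:=2\theta_{0,2}(f^+-f^-).
\]
Choose $\ell$, independently of $r$, so that on $O^\pm$ the density $\rho$ of $\lambda$ is at least some $\rho_0>0$, and
\[
|f-f^\pm|\le\delta,\qquad|\partial_y\Theta_r(x,f(x))-\partial_y\Theta_r(\bar x,f^\pm)|\le\frac\Delta{12\pi}.
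\]
Then $\int\psi\,\partial_y\Theta_r(x,f)\,dx\ge\Delta v/(12r)$.

For $0<\eps\le\delta\rho_0$, let $\tilde f=f-\eps\psi/\rho$ on $O^+\cup O^-$ and $\tilde f=f$ elsewhere. This function has values in $Y$ and the same data of order $r$ as $f$. So the moments of its graph lie in $\F_r$. By Taylor's formula,
\[
\int\big(\Theta_r(x,f)-\Theta_r(x,\tilde f)\big)\,d\lambda\ \ge\ \frac vr\Big(\frac{\eps\Delta}{12}-\frac{C\pi\eps^2}{2\rho_0}\Big).
\]
A small $\eps$, independent of $r$, gives \eqref{gap}. $\Box$

\subsection*{Proof of Theorem \ref{th-all}}
The number $z^r_d$ lies in the first interval of its list. By Theorem \ref{th-family}(i) and (ii), the centre of that interval tends to $\mu_d$. Its radius tends to zero, which proves the first assertion.

Now let $\lambda$ be subanalytic and $f$ constructible. By Theorem \ref{th-family}(iii), $V_d$ has an expansion \eqref{expansion} with constant term $\mu_d$. In particular $V^r_d(r^{-1/2})-\mu_d=O(r^{-\kappa})$, so the first interval contains $\mu_d$ for large $r$.

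\emph{The tail of the expansion.} Let $K\ge1$ be an integer. For $u\le u_0$, $i>pK$ and $l<p$,
\[
u^{i/p}|\log u|^l\le Cu^{(i-1)/p}\le Cu_0^{(i-1)/p}(u/u_0)^K .
\]
So the terms with $i>pK$ sum to at most $C_0(u/u_0)^K$ in absolute value, with $C_0\ge1$ independent of $K$. Fix a factorial $q_0\ge\max(2,C_0/u_0)$ divisible by $p$. For every factorial $q\ge q_0$ and every $K\ge1$ we obtain
\begin{equation}\label{tail}
|V_d(u)-\mu_d-E_K(u)|\le(qu)^K,\qquad0<u\le1/q,
\end{equation}
where $E_K$ is a linear combination of the $u^{i/q}(\log u)^l$ with $1\le i\le qK$ and $0\le l<q$.

\emph{The weights.} Let $q\ge q_0$ be active, and write $K=K_q$ and $\eps=\eps_q$. The function
\[
\alpha\mapsto\sum_jA_j(\eps\vartheta^j)^\alpha=\eps^\alpha A(\vartheta^\alpha)
\]
equals $1$ at $\alpha=0$ and vanishes to order $q$ at each $\alpha=i/q$, $1\le i\le qK$. Differentiating in $\alpha$ shows that the rule \eqref{richardson} annihilates $E_K$, and it preserves constants.

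Since $1-2^{-a}\ge a/2$ for $0\le a\le1$, we have $1-\vartheta^{i/q}\ge i/(2qJ)$. Using $(qK)!\ge(qK/e)^{qK}$ and $J=q^2K$, we get
\begin{equation}\label{weights}
\sum_j|A_j|\le\prod_{i=1}^{qK}\Big(\frac{4qJ}i\Big)^q\le(4eq^2)^{q^2K}\le q^{6q^2K}.
\end{equation}

\emph{The error.} By \eqref{tail}, \eqref{weights} and Theorem \ref{th-family}(i),
\[
|z^{r,q}_d-\mu_d|\le q^{6q^2K}(q\eps)^K+Cq^{6q^2K}e^{-\eps M/4},
\]
with $C$ independent of $q$. The first term is $q^{(1-q^2)K}\le2^{-K}$. For the second, $\eps\le2^{-28}$ gives
\[
2^Kq^{6q^2K}\le\eps^{-K}\le\exp\big(M\eps^2\log(1/\eps)\big)\le e^{\eps M/8}.
\]
As $q$ is active, $\eps M\ge\sqrt M$. So the second term is at most $Ce^{-\sqrt M/8}\,2^{-K}$.

Hence, for $r$ beyond a threshold independent of $q$, we have $|z^{r,q}_d-\mu_d|\le2^{1-K_q}$ for all active $q\ge q_0$. Once $q_0$ is active too, $\mu_d$ lies in every interval of the list up to and including that of $q_0$. The selection rule gives
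\[
|z^r_d-\mu_d|\le2^{2-K_{q_0}}\le8\cdot2^{-\eps_{q_0}^2r/n}.
\]
The finitely many remaining orders are absorbed in $C_d$. $\Box$

\subsection*{Proof of Theorem \ref{th-finite}}
The moment vector of $\mu$ is feasible in \eqref{sdp}. Therefore
\[
\mathrm{err}_s(\phi^r)\le2\sum_{|d|\le2s}|z^r_d-\mu_d| .
\]
With Theorem \ref{th-all}, this proves (ii), and (i) for $|d|\le2s$.

For the other moments we use compactness as in \cite{HL}. We have
\[
n+\gamma^2-\|x\|^2-y^2=g_{m+1}+2g_{m+2}+(\gamma-y)^2 .
\]
Induction on the degree and the Cauchy--Schwarz inequality then give $|\phi_d|\le(n+\gamma^2)^{|d|/2}$ on $\F_r$. By Putinar's theorem \cite{Put}, every coordinatewise limit point of $(\phi^r)$ is the moment sequence of a measure $\phi$ on $X\times Y$. Its marginal is $\lambda$, and $\int yp\,d\phi=\int fp\,d\lambda$ for all $p\in\R[x]$. By density in $L^2(\lambda)$ this also holds with $f$ in place of $p$. Hence
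\[
\int(y-f(x))^2\,d\phi=\phi_{0,2}-\mu_{0,2}=0,
\]
and $\phi=\mu$. $\Box$

\subsection*{Proof of Theorem \ref{th-optimal}}
Let $P_j$ be the orthonormal Legendre polynomials on $[0,1]$, so that $|P_j|\le\sqrt{2j+1}$. Put $r_i=iL$ for $i\ge1$, with an integer $L$ so large that
\[
\sum_i2e^{-cr_i/2}\sqrt{4r_i+1}\le\frac\gamma2,\qquad\sum_{j>i}4e^{-cr_j}\le e^{-cr_i}\quad\text{for all }i .
\]
For any $b_i\in\{0,1\}$, the function
\[
f(x)=\frac\gamma2+\sum_i2b_i\,e^{-cr_i/2}P_{2r_i}(x_1)
\]
has values in $Y$. It is analytic near $X$ because its Legendre coefficients decay geometrically. Also $\mu_{0,2}=\gamma^2/4+\sum_i4b_ie^{-cr_i}$.

The data of order $r_i$ depend only on $b_1,\dots,b_{i-1}$. So we can choose $b_i$ inductively such that $a_{r_i}$ is at distance at least $2e^{-cr_i}$ from $\gamma^2/4+\sum_{j\le i}4b_je^{-cr_j}$. Then $|a_{r_i}-\mu_{0,2}|\ge e^{-cr_i}$ for all $i$. $\Box$

\subsection*{Proof of Theorem \ref{th-graph}}
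By Theorem \ref{th-family}, the centre of the first ball tends to $f$ in $L^1(\lambda)$. This proves the first assertion. Now let $\lambda$ be subanalytic and $f$ constructible. Below $T=r^{1/j}\ge\log r$ with $j\ge8$, the order $r$ is large, and no constant depends on $j$ or $x$. Our use of long annuli in the variable $u$ is in the spirit of \cite{BN}.

\emph{Step 1: the bias.} The integrals $\int(W/N-f)^2d\lambda$ and $\int(Z/N-1)^2d\lambda$ are constructible in $u$ and tend to zero with $u$. Also $|W/Z-W/N|\le\gamma|1-Z/N|$. By (T2),
\begin{equation}\label{bias}
\|(W/Z)(\cdot,u)-f\|_{L^1(\lambda)}\le Cu^\kappa .
\end{equation}
In particular the first ball contains $f$.

\emph{Step 2: the true function is admissible.} Put
\[
w_x(\sigma)=W(x,e^{-\sigma})=\int(1+te^\sigma)^{-n}f\,d\lambda .
\]
This function is holomorphic and bounded by $\gamma$ on the strip $|\operatorname{Im}\sigma|<\pi/2$.

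Write $W$ as a polynomial in subanalytic functions and logarithms of subanalytic functions, and apply (T3) to all these functions. Let $\Sigma_x\subset\R$ be the set of endpoints of the fibres above $x$, in the variable $\sigma=-\log u$. Its cardinality is bounded independently of $x$.

Let $L\ge1$ and $\operatorname{dist}(\sigma,\Sigma_x)>L$. The fibre containing $\sigma$ has length greater than $\log4$, so its centre $\theta$ is zero. Thus $\varphi_i=a_i(x)e^{-\alpha_i\sigma}$. This is uniformly bounded on the whole fibre, so $|\varphi_i|\le Ce^{-|\alpha_i|L}$ at $\sigma$. Adding an imaginary part to $\sigma$ therefore changes $\varphi_i$ by at most $2Ce^{-|\alpha_i|L}$ if $\alpha_i\ne0$, and not at all otherwise.

Each of the finitely many functions $U$ and $\log|U|$ has a bounded holomorphic extension to a complex neighbourhood of the compact closure of the image of $\varphi$. Fix $L$ so large that the perturbed values of $\varphi$ stay in these neighbourhoods. For a positive prepared function, the logarithm is $\log|a|-\alpha\sigma+\log|U|(\varphi)$, and $|\log|a||\le|a|+1/|a|$. We conclude that $w_x$ extends holomorphically to
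\[
\{\zeta\in\mathbb C:\operatorname{dist}(\operatorname{Re}\zeta,\Sigma_x)>L\},
\]
with $|w_x(\zeta)|\le\Lambda(x)e^{C|\zeta|}$ for some subanalytic function $\Lambda$ on $X$. By (T1) and (T2), applied to $u\mapsto\lambda\{\Lambda>1/u\}$, the set $X_T=\{\Lambda\le e^T\}$ satisfies $\lambda(X\setminus X_T)\le Ce^{-cT}$.

For $x\in X_T$ take
\[
R(\sigma)=\max\big(1,\min(T,\operatorname{dist}(\sigma,\Sigma_x)-L)\big).
\]
On each corresponding disc, one of the two extensions of $w_x$ is defined and bounded by $e^{T^2}$. They agree on overlaps because they agree on the real axis. Since $\Sigma_x$ has bounded cardinality,
\[
\int_0^T\frac{d\sigma}{R(\sigma)}\le C\log T=\frac Cj\log r .
\]
So there is $j_0\ge8$ such that $w_x$ is admissible for all $j\ge j_0$ and $x\in X_T$. Moreover $|w_x(\sigma)-W^r(x,e^{-\sigma})|<\delta_r$ on $[0,1]$, by Theorem \ref{th-family}(i) and $1+1/e>4/3$.

\emph{Step 3: admissible continuations are close.} Let $j\ge j_0$ and $x\in X_T$, and let $w$ be any function in the supremum defining $f_{r,T}(x)$. Let $R$ now be the minimum of the radius functions of $w$ and $w_x$, and let $\Omega$ be the union of its discs. By \eqref{admissible}, $\int_0^Td\sigma/R\le\frac18\log r$. The function $h=(w-w_x)/(2e^{T^2})$ satisfies $|h|\le1$ on $\Omega$ and $|h|\le\delta_r$ on $[0,1]$.

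Let $\omega$ be the harmonic measure of $[0,1]$ in $\Omega\setminus[0,1]$. The two-constants theorem \cite[Section 4.3]{Ran} gives $|h(T)|\le\delta_r^{\,\omega(T)}$. Since $\Omega$ contains the open $1$-neighbourhood of $[0,2]$, we have $\omega(2)\ge c$. For $2\le\sigma\le T$, the function $\omega$ is positive and harmonic on the disc with centre $\sigma$ and radius $\min(R(\sigma),\sigma-1)$. Harnack's inequality yields
\[
\Big|\frac d{d\sigma}\log\omega(\sigma)\Big|\le\frac2{R(\sigma)}+\frac2{\sigma-1}.
\]
Hence $\omega(T)\ge c\,r^{-1/4}T^{-2}\ge c\,r^{-1/2}$, and $|h(T)|\le e^{-c\sqrt r}$. As $T^2\le r^{1/4}$ and $Z(x,e^{-T})\ge2^{-n}e^{-nT}$, we obtain
\[
|f_{r,T}(x)-(W/Z)(x,e^{-T})|\le Ce^{-c\sqrt r}\quad\text{on }X_T .
\]

\emph{Step 4: selection.} Combining this with \eqref{bias} and the bound on $\lambda(X\setminus X_T)$ gives
\[
\|f_{r,T}-f\|_{L^1(\lambda)}\le Ce^{-cT}\le e^{-\sqrt T}
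\]
for all $j\ge j_0$ in the list. For large $r$ the list includes $j_0$, and $f$ lies in every ball up to and including that one. The selection rule gives $\|f_r-f\|_{L^1(\lambda)}\le2\exp(-r^{1/(2j_0)})$. $\Box$

\section{Conclusion}

The linear measurements of a singular function contain much more information than trace minimization extracts. A single interior jump holds that method to the rate $1/r$. With a recentred objective, the same constraints yield the moments of every constructible function at a geometric rate, for every subanalytic reference measure. No method converges faster than geometrically on this class.

These results are asymptotic. The constants in Section \ref{sec-family} were chosen to keep the proof short and are far too conservative for computation. Two questions remain open here: how to choose them in practice, and whether the error in Theorem \ref{th-graph} can be made geometric for all constructible functions.

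\begin{thebibliography}{99}

\bibitem{B09} D. Batenkov. Moment inversion problem for piecewise D-finite functions. Inverse Problems 25, 2009. arXiv:0901.4665.

\bibitem{B15} D. Batenkov. Complete algebraic reconstruction of piecewise-smooth functions from Fourier data. Math. Comp. 84, 2015. arXiv:1211.0680.

\bibitem{BN} G. Binyamini, D. Novikov. Complex cellular structures. Ann. of Math. 190, 2019.

\bibitem{BL} J. M. Borwein, A. S. Lewis. Convergence of best entropy estimates. SIAM J. Optim. 1, 1991.

\bibitem{CM} R. Cluckers, D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. Duke Math. J. 156, 2011. arXiv:0911.4373.

\bibitem{CLR} G. Comte, J.-M. Lion, J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. Illinois J. Math. 44, 2000.

\bibitem{DM} L. van den Dries, C. Miller. Geometric categories and o-minimal structures. Duke Math. J. 84, 1996.

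\bibitem{GM} L. Gamertsfelder, B. Mourrain. The effective countable generalized moment problem. arXiv:2501.09385, 2025.

\bibitem{GKP} W. Greblicki, A. Krzy\.zak, M. Pawlak. Distribution-free pointwise consistency of kernel regression estimate. Ann. Statist. 12, 1984.

\bibitem{HL} D. Henrion, J. B. Lasserre. Graph recovery from incomplete moment information. arXiv:2011.05170, 2020.

\bibitem{L09} J. B. Lasserre. Convexity in semialgebraic geometry and polynomial optimization. SIAM J. Optim. 19, 2009.

\bibitem{LP} J. B. Lasserre, M. Putinar. Algebraic-exponential data recovery from moments. Discrete Comput. Geom. 54, 2015.

\bibitem{Lep} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35, 1990.

\bibitem{LYB} M. Levinov, Y. Yomdin, D. Batenkov. Algebraic reconstruction of piecewise-smooth functions of two variables from Fourier data. arXiv:2503.02254, 2025.

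\bibitem{LR} J.-M. Lion, J.-P. Rolin. Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles. Ann. Inst. Fourier 47, 1997.

\bibitem{MPWHL} S. Marx, E. Pauwels, T. Weisser, D. Henrion, J. B. Lasserre. Semi-algebraic approximation using Christoffel--Darboux kernel. Constr. Approx. 54, 2021. arXiv:1904.01833.

\bibitem{MSH} K. R. Moon, K. Sricharan, A. O. Hero III. Ensemble estimation of distributional functionals via $k$-nearest neighbors. arXiv:1707.03083, 2017.

\bibitem{OJ} G. Ongie, M. Jacob. Off-the-grid recovery of piecewise constant images from few Fourier samples. SIAM J. Imaging Sci. 9, 2016. arXiv:1510.00384.

\bibitem{Put} M. Putinar. Positive polynomials on compact semi-algebraic sets. Indiana Univ. Math. J. 42, 1993.

\bibitem{Ran} T. Ransford. Potential theory in the complex plane. Cambridge University Press, 1995.

\bibitem{STL} C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.

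\bibitem{SS} W. R. Schucany, J. P. Sommers. Improvement of kernel type density estimators. J. Amer. Statist. Assoc. 72, 1977.

\end{thebibliography}

\end{document}
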